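# Exact Standard Quadratic Optimization in Expected Polynomial Time after a Small Random Perturbation of the Linear Term

Claude

*Autonomous unpublished manuscript*

**Abstract.** We describe a deterministic hybrid of local maximization and escape steps which finds a global maximizer of every quadratic function over the standard simplex in $\mathbb R^n$. We bound its expected running time when the quadratic part is arbitrary and only the $n$ linear coefficients are randomly perturbed. Suppose that the quadratic coefficients are bounded by one. For every fixed $\varepsilon>0$, truncated exponential noise of size at most $\varepsilon$ allows the perturbed problem to be solved exactly in expected time $n^{2+O(1/\varepsilon)}$. Under the randomized Gap Exponential Time Hypothesis, the order $1/\varepsilon$ of the exponent is optimal. For Gaussian noise of fixed variance, the expected number of arithmetic operations is $n^{2+o(1)}$. The main tool is a dimension-free bound, for noise with exponential tails, on the expected number of nearly optimal faces. For copositive programs with a fixed number of bounded variables and bounded data, the truncated exponential perturbation yields an exact separation routine of expected polynomial cost.

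**Key words:** Copositive programming, Escape steps, Global maximization, Smoothed analysis, Standard quadratic optimization

## 1. Introduction

We study the standard quadratic problem (standard QP) with an explicit linear term,

$$F(x)=x^\top Qx+c^\top x\to\max!\quad\text{subject to } x\in\Delta=\{x\in\mathbb R^n_+: e^\top x=1\}.\tag{1}$$

Here $n\ge2$, the matrix $Q=[q_{ij}]$ is symmetric, and $e$ is the sum of the unit vectors $e_1,\dots,e_n$. The optimal value is denoted by $v^*$. On $\Delta$ we have $F(x)=x^\top Ax$ with $A=Q+\frac12(ec^\top+ce^\top)$. Hence $v^*$ is the least $y$ for which $yE-A$ is copositive, where $E=ee^\top$. The problem contains the maximum clique problem [13], and it remains NP-hard if $F$ has a single direction of positive curvature [8].

Bomze, Dür, de Klerk, Roos, Quist and Terlaky [2] formulated (1) as a copositive program. They proposed to alternate local maximization with steps that escape from local solutions, and remarked that NP-hardness leaves little hope for a general convergence theorem. This raises the question whether any such hybrid can be proved to reach and recognize the global optimum quickly, on a broad class of problems.

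We show that it can. The only parameter of $Q$ that enters is a bound on the concavity of $F$ along the edges of $\Delta$, namely a number

$$D>0\quad\text{with}\quad 2q_{ij}-q_{ii}-q_{jj}\le D\quad\text{for all } i,j.\tag{2}$$

For instance, $D=4$ will do if all $|q_{ij}|\le1$. Our algorithm is deterministic and correct on every instance. Now let $Q$ and $\bar c$ be arbitrary, and put $c=\bar c+\xi$ with independent random $\xi_1,\dots,\xi_n$. Up to a constant factor, the expected number of arithmetic operations is bounded as follows (Corollary 9).

| Distribution of $\xi_i$ | Expected number of operations |
|---|---|
| exponential, Laplace or logistic, with scale $\sigma$ | $n^2\exp(O(D/\sigma))$ |
| Gaussian with variance $\sigma^2$ | $n^2\exp(O(D\sqrt{\log n}/\sigma))$ |
| any unimodal density bounded by $\varphi$ | $n^2\exp(O(\sqrt{nD\varphi}))$ |
| density proportional to $n^{-t/\varepsilon}$ on $[0,\varepsilon]$ | $n^{2+O(D/\varepsilon)}$ |

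The approximation scheme of Bomze and de Klerk [3] needs time $n^{O(1/\varepsilon)}$ to reach an error of $\varepsilon$ times the range of $F$. By the last line of the table, time of the same form suffices to solve a typical $\varepsilon$-neighbour of any bounded instance *exactly*.

The closest earlier work treats matrices with independent random entries. Chen, Peng and Zhang [6] and Chen and Pittel [7] proved that the solutions are then very sparse, and Chen [5] proved exactness of the doubly nonnegative relaxation for several such ensembles. Our model allows an adversarial matrix and belongs to smoothed analysis in the sense of Spielman and Teng [15]. Beier and Vöcking [1] used perturbed linear objectives in binary optimization, and Kelner and Nikolova [10] obtained smoothed bounds for quasi-concave objectives of low rank. We assume nothing about the rank or the inertia of $Q$. Sparsity alone does not explain our result: in the last line of the table the analysis bounds the typical support size by $O((D/\varepsilon)\log n)$, and enumerating supports of that size takes quasi-polynomial time.

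The results have three limitations. The running time bounds concern the perturbed instance and do not improve the worst case. They are not polynomial in the inverse noise level, and Proposition 11 indicates that they cannot be. Finally, our escape steps are different from the affine-scaling steps of [2], about which we make no claim.

The article is organized as follows. Section 2 collects facts about faces on which $F$ is strictly concave. Section 3 presents the algorithm and shows that it expands only faces whose distance from optimality is at most proportional to their smallest coordinate. Section 4 counts these faces, and Section 5 derives the running times and a conditional lower bound. Section 6 extends the approach to copositive programs.

## 2. Stable supports: general setup

For a nonempty set $U\subseteq\{1,\dots,n\}$, let $\Delta_U$ be the face of $\Delta$ spanned by the $e_i$ with $i\in U$. Call $U$ *concave* if $z^\top Qz<0$ for all $z\ne0$ with support in $U$ and $e^\top z=0$. This property does not depend on $c$. It holds for singletons and passes to nonempty subsets.

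If $U$ is concave, then $\langle z,z'\rangle=-z^\top Qz'$ is an inner product on the directions of $\Delta_U$. Its norm satisfies $\|e_i-e_j\|^2\le D$ by (2), and therefore

$$\|x-x'\|^2\le D\quad\text{for all } x,x'\in\Delta_U.\tag{3}$$

Moreover, $F$ has a unique maximizer on $\Delta_U$. We denote its support by $\operatorname{loc}(U)$.

A concave set $U$ is *stable* if $\operatorname{loc}(U)=U$. Every set of the form $\operatorname{loc}(U)$ is stable. For stable $U$ with maximizer $x^U$, put

$$v(U)=F(x^U),\qquad \operatorname{gap}(U)=v^*-v(U),\qquad w(U)=\min_{i\in U}x^U_i .$$

Then $|U|\le1/w(U)$. Since $x^U$ is stationary on its face,

$$F(x)=v(U)-\|x-x^U\|^2\quad\text{for all } x\in\Delta_U.\tag{4}$$

The following observation is well known; see, e.g., [14].

**LEMMA 1.** *There is a stable set $U$ with $v(U)=v^*$.*

*Proof.* Let $U$ be the support of a global maximizer $x$ with as few positive coordinates as possible. Then $F$ is stationary at $x$ on $\Delta_U$, and $z^\top Qz\le0$ for every direction $z$ of this face. If equality held for some $z\ne0$, then $F$ would be constant on the line $x+\mathbb Rz$. This line meets the relative boundary of $\Delta_U$, contradicting the choice of $x$. □

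The next lemma estimates the effect of adding or dropping an index. Part (a) is the usual Frank–Wolfe estimate; cf. [9].

**LEMMA 2.**

(a) *Let $U\subseteq R$ be stable sets with $\delta=v(R)-v(U)>0$. Then there is an $i\in R\setminus U$ such that*

$$v(R)-v(\operatorname{loc}(U\cup\{i\}))\le(1-\theta)^2\delta+\theta^2D\quad\text{for all }\theta\in[0,1].$$

(b) *Let $U$ be stable with $|U|\ge2$, and let $x^U_i=w(U)$. Then*

$$v(\operatorname{loc}(U\setminus\{i\}))\ge v(U)-Dw(U)^2 .$$

*Proof.* (a) We have $\sum_{i\in R}x^R_i\langle e_i-x^R,x^U-x^R\rangle=0$, so one of these inner products is nonpositive. For that $i$, (3) and (4) give

$$v(R)-F\big((1-\theta)x^U+\theta e_i\big)=\|(1-\theta)(x^U-x^R)+\theta(e_i-x^R)\|^2\le(1-\theta)^2\delta+\theta^2D .$$

The right-hand side is less than $\delta$ for small $\theta>0$, whence $i\notin U$.

(b) Write $w=w(U)$ and $x^U=(1-w)x'+we_i$ with $x'\in\Delta_{U\setminus\{i\}}$. Then $v(U)-F(x')=w^2\|e_i-x'\|^2\le Dw^2$. □

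## 3. A hybrid method: local maximization and escape steps

The local phase of our method maximizes a strictly concave quadratic function on a face. An escape step adds a vertex to the face and then drops the smallest coordinates one by one. Moves of this kind occur in Wolfe's nearest point algorithm [16] and in Zhang's forward–backward greedy method [17], both of which treat convex problems. To obtain global optimality for (1), we escape from every support that is sufficiently close in value to the best one found.

**A Hybrid Algorithm**

1. *Initialization.* Record all singletons and declare them open. Throughout, $\bar y$ denotes the largest value $v(U)$ of a recorded set.
2. *Selection.* If no set is open, stop and return $x^U$ for a recorded $U$ with $v(U)=\bar y$. Otherwise choose an open set $U$ with largest $w(U)$, and close it.
3. *Test.* If $v(U)<\bar y-4Dw(U)$, return to step 2.
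4. *Escape.* For every $i\notin U$ such that $U\cup\{i\}$ is concave, form $V_1=\operatorname{loc}(U\cup\{i\})$. As long as $|V_t|>1$, remove from $V_t$ an index with smallest coordinate in $x^{V_t}$, and apply $\operatorname{loc}$ to obtain $V_{t+1}$. Record every $V_t$ not recorded before, and declare it open. Return to step 2.

A set that reaches step 4 is said to be *expanded*. No set is selected twice, so the algorithm terminates.

**EXAMPLE 3.** Let $c=0$ and

$$Q=\begin{bmatrix}3&0&0\\0&2&6\\0&6&2\end{bmatrix},\qquad D=8 .$$

The best vertex $e_1$ is a strict local maximizer with value 3, and no larger concave set contains the index 1. The inferior support $\{2\}$ passes the test in step 3. Its expansion gives $\{2,3\}$ and the global maximum 4.

**LEMMA 4.** *Let $R$ be stable, and let $\tau=2^{-l}$, with an integer $l\ge0$, satisfy $\operatorname{gap}(R)\le D\tau/2$. Suppose that, on entering step 2, no open set $U$ has $w(U)\ge\tau$. Then some recorded set $U\subseteq R$ satisfies*

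$$w(U)\ge\tau\quad\text{and}\quad v(R)-v(U)\le\tfrac32D\tau .$$

*Proof.* We use induction on $l$. For $l=0$, any singleton in $R$ will do, by (3) and (4).

Let $l\ge1$, and put

$$\Psi(U)=v(R)-v(U)+D\tau^2|U| .$$

The hypotheses also hold for $2\tau$. The set supplied by induction has at most $1/(2\tau)$ elements, so its $\Psi$-value is at most $\frac72D\tau$. Among the recorded sets $U\subseteq R$ with $w(U)\ge\tau$, choose one that minimizes $\Psi$. This set is closed, and

$$\operatorname{gap}(U)\le\operatorname{gap}(R)+\Psi(U)\le4D\tau\le4Dw(U).$$

As $\bar y\le v^*$ at all times, $U$ has been expanded.

Suppose that $\delta=v(R)-v(U)>\frac32D\tau$. Take $i$ from Lemma 2(a), and consider the corresponding sequence $V_1,V_2,\dots$ in step 4. It consists of recorded subsets of $R$. With $\theta=\tau\le\frac12$ we have $(1-\theta)^2\le1-\frac32\tau$, and so

$$\Psi(V_1)\le\Psi(U)-\tfrac32\tau\delta+2D\tau^2<\Psi(U).$$

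The sequence ends with a singleton, so there is a first $t$ with $w(V_t)\ge\tau$. Each earlier passage removes at least one index and, by Lemma 2(b), loses at most $D\tau^2$ in value. Thus $\Psi(V_t)\le\Psi(V_1)<\Psi(U)$, a contradiction. □

Call a stable set $U$ *relevant* if

$$\operatorname{gap}(U)\le7Dw(U).\tag{5}$$

Let $N_m$ be the number of relevant sets with $m$ elements, and put $N=\sum_mN_m$.

**THEOREM 5.** *For all $Q$ and $c$, and every $D$ satisfying (2), the hybrid algorithm returns a global maximizer of (1). It expands only relevant sets, and it can be carried out with*

$$O\Big(n^2\sum_{m\ge1}3^{m-1}N_m\Big)$$

*arithmetic operations and comparisons.*

*Proof.* Let $R$ be as in Lemma 1. At termination, Lemma 4 applies for every $l$. Hence $\bar y=v^*$.

Consider the moment at which a set $U$ with $w(U)=w$ is selected. If $w=1$, then $\bar y\ge v^*-D$, because the singletons in $R$ are recorded. If $w<1$, choose $\tau=2^{-l}$ with $w<\tau\le2w$. By the selection rule, Lemma 4 applies and gives $\bar y\ge v^*-3Dw$. In both cases, passing the test in step 3 implies (5).

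Expanding a set of size $m$ requires at most $n$ concavity tests and $n(m+1)$ evaluations of $\operatorname{loc}$. Each evaluation can be done by solving the linear stationarity equations on fewer than $2^{m+1}$ faces. Store the recorded sets in a binary trie of depth $n$, and the open sets in a heap, which has at most $2^n$ entries. Then looking up, recording and later selecting a set takes $O(n)$ operations. So $O(n^23^m)$ operations are charged to the expansion. The initialization takes $O(n^2)$ operations, and $N\ge1$ by Lemma 1. □

In particular, termination proves that $\bar yE-A$ is copositive. No separate copositivity test is needed.

## 4. Counting nearly optimal supports

Let $s>0$. A probability density $p$ on $\mathbb R$ is called *$s$-tame* if

$$p(t-h)\le\exp(h/s)\,p(t)\quad\text{for all } t\in\mathbb R,\ h\ge0.\tag{6}$$

This property is invariant under translation. Throughout this section, $Q$ is fixed and $c_1,\dots,c_n$ are independent with $s$-tame densities $p_1,\dots,p_n$.

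If $g\ge0$ is a bounded Lipschitz function, then (6) gives $\mathbb E\,g(c_i+h)\le\exp(h/s)\,\mathbb E\,g(c_i)$. Letting $h\searrow0$ and using dominated convergence, we obtain

$$\mathbb E\,g'(c_i)\le\frac1s\,\mathbb E\,g(c_i).\tag{7}$$

We first fix the values of the positive coordinates and count their possible positions. Let $1\le m\le n$ and $w_1\ge\dots\ge w_m>0$ with $\sum_kw_k=1$. For a tuple $\mathbf i=(i_1,\dots,i_m)$ of distinct indices, put

$$f(\mathbf i)=F\Big(\sum_{k=1}^mw_ke_{i_k}\Big).$$

This is $\sum_kw_kc_{i_k}$ plus a term that does not depend on $c$. For $0\le l\le m$, let $u_l$ be the maximum of $f$ over the tuples that begin with $i_1,\dots,i_l$. Then

$$v^*\ge u_0\ge u_1\ge\dots\ge u_m=f(\mathbf i).$$

The difference $u_{j-1}-u_j$ is the loss caused by the $j$-th choice. We measure it on the scale $sw_j$ at which the noise affects that choice. Accordingly, put $\beta_0=0$ and $\beta_j=2/(sw_j)$, and define

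$$W_l=\exp\Big(-\sum_{j=1}^l\beta_j(u_{j-1}-u_j)\Big)=\exp\Big(-\sum_{j=1}^l(\beta_j-\beta_{j-1})(u_{j-1}-u_l)\Big).\tag{8}$$

The weight $W_l$ depends on $\mathbf i$ only through $i_1,\dots,i_l$, and $1=W_0\ge W_1\ge\dots\ge W_m$. The sequence $(\beta_j)$ is nondecreasing and satisfies

$$\sum_{j=1}^m(\beta_j-\beta_{j-1})(w_j+\dots+w_m)=\sum_{k=1}^m\beta_kw_k=\frac{2m}s.\tag{9}$$

We write $W(\mathbf i,w)$ for $W_m$.

**LEMMA 6.**

(a) *If $v^*-f(\mathbf i)\le7Dw_m$, then $W(\mathbf i,w)\ge\exp(-14D/s)$.*

(b) *If each coordinate of $c$ is increased by an amount in $[0,s/3]$, then $W(\mathbf i,w)$ is multiplied by at least $\exp(-2m/3)$.*

(c) *$\sum_{\mathbf i}\mathbb E\,W(\mathbf i,w)\le(2m)^m$.*

*Proof.* (a) By (8), $W_m\ge\exp(-\beta_m(u_0-u_m))$, and $u_0-u_m\le7Dw_m$.

(b) The tuples competing in the definition of $u_{j-1}$ agree with $\mathbf i$ in the first $j-1$ places. Hence $u_{j-1}-u_m$ increases by at most $\frac s3(w_j+\dots+w_m)$. Now use the second form of (8), together with (9).

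(c) Fix $l\ge1$ and $i_1,\dots,i_{l-1}$. For each $j\le l$, take the lexicographically first tuple among those attaining the maximum that defines $u_{j-1}$. Let $a_j(i)$ be the weight that this tuple gives to the index $i$, with $a_j(i)=0$ if $i$ does not occur in it. For $i\notin\{i_1,\dots,i_{l-1}\}$, put

$$\gamma_i=\sum_{j=1}^l(\beta_j-\beta_{j-1})a_j(i)\ge0 .$$

Such an index cannot occupy one of the first $j-1$ places of the $j$-th tuple. Summing over these $i$, we get $\sum_ia_j(i)\le w_j+\dots+w_m$. So (9) yields

$$\sum_i\gamma_i\le2m/s.\tag{10}$$

Now set $i_l=i$, and regard $W_l$ as a function of $c_i$ alone. The function $u_l$ is affine with slope $w_l$. For $j\le l$, the function $u_{j-1}$ is a maximum of finitely many affine functions, and its derivative equals $a_j(i)$ wherever it exists. Thus $W_l$ is bounded and Lipschitz, and almost everywhere

$$\frac{\partial W_l}{\partial c_i}=(\beta_lw_l-\gamma_i)W_l=\Big(\frac2s-\gamma_i\Big)W_l .$$

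Apply (7) conditionally on the other coordinates of $c$, and then take expectations. This gives

$$\mathbb E\,W_l\le s\,\mathbb E\,[\gamma_iW_l]\le s\,\mathbb E\,[\gamma_iW_{l-1}].$$

By (10), the sum of $\mathbb E\,W_l$ over all choices of $i_l$ is at most $2m\,\mathbb E\,W_{l-1}$. Using this for $l=m,m-1,\dots,1$ proves (c). □

The bound in (c) does not involve $n$. It remains to integrate over the coordinates $w_1,\dots,w_m$. For this we solve the stationarity equations for the random data, a standard device for counting critical points of random functions; see [11] for counts of maxima of random forms on the simplex.

**THEOREM 7.** *Let $Q$ satisfy (2), and let $c_1,\dots,c_n$ be independent with $s$-tame densities. Put $B=D/s$. Then*

$$\mathbb E\,N_m\le15\exp(14B)\frac{(89B)^{m-1}}{(m-1)!}\quad\text{for all } m\ge1 .$$

*Consequently, for every $z\ge0$,*

$$\mathbb E\sum_{m\ge1}z^{m-1}N_m\le15\exp\big((14+89z)B\big).\tag{11}$$

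*Proof.* For $m=1$, Lemma 6(a) and (c) give $\mathbb E\,N_1\le2\exp(14B)$.

Let $2\le m\le n$, and let $\Omega$ be the set of all $w$ with $w_1\ge\dots\ge w_m>0$ and $\sum_kw_k=1$. In the coordinates $w_1,\dots,w_{m-1}$ it has volume $1/(m!\,(m-1)!)$.

Fix a tuple $\mathbf i$ whose set of entries $U$ is concave. Write $c_U$ and $Q_U$ for the corresponding subvector and principal submatrix, ordered according to $\mathbf i$. Let $\pi(\mathbf i)$ be the probability that $U$ is relevant and $x^U_{i_1}\ge\dots\ge x^U_{i_m}$. Then $\mathbb E\,N_m\le\sum_{\mathbf i}\pi(\mathbf i)$.

The set $U$ is stable with coordinates $w\in\Omega$ exactly when

$$c_U=\lambda e-2Q_Uw\quad\text{for some }\lambda\in\mathbb R.\tag{12}$$

Subtract the last equation in (12) from the others. This shows that the affine map $(w_1,\dots,w_{m-1},\lambda)\mapsto c_U$ has Jacobian

$$\det\big[\,2\langle e_{i_k}-e_{i_m},e_{i_l}-e_{i_m}\rangle\,\big]_{k,l<m}.$$

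The matrix is positive definite, with diagonal entries at most $2D$. So the map is bijective, and by Hadamard's inequality its Jacobian is at most $(2D)^{m-1}$.

For fixed $w$, define

$$\psi_w(t)=\prod_{k=1}^mp_{i_k}(t_k)\cdot\mathbb E\,[\,W(\mathbf i,w)\mid c_U=t\,],\qquad t\in\mathbb R^m,$$

where the expectation is the integral over the coordinates of $c$ outside $U$. Lemma 6(a) and the change of variables (12) give

$$\pi(\mathbf i)\le\exp(14B)(2D)^{m-1}\int_\Omega\int_{\mathbb R}\psi_w(\lambda e-2Q_Uw)\,d\lambda\,dw.\tag{13}$$

By (6) and Lemma 6(b),

$$\psi_w(t)\le\exp(m)\,\psi_w(t+h)\quad\text{for all } h\in[0,s/3]^{m-1}\times\{0\}.$$

The map $(h_1,\dots,h_{m-1},\lambda)\mapsto\lambda e+h-2Q_Uw$ is injective with Jacobian one. Averaging over $h$ therefore bounds the inner integral in (13) by

$$\exp(m)(3/s)^{m-1}\int_{\mathbb R^m}\psi_w(t)\,dt=\exp(m)(3/s)^{m-1}\,\mathbb E\,W(\mathbf i,w).$$

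Summing over $\mathbf i$ and using Lemma 6(c), we arrive at

$$\mathbb E\,N_m\le\exp(14B)\,(6B)^{m-1}\,\frac{\exp(m)\,(2m)^m}{m!\,(m-1)!}.$$

The assertion follows from $m^m/m!\le\exp(m)$, together with $2\exp(2)<15$ and $12\exp(2)<89$. □

An optimal stable set is relevant. So Theorem 7 also bounds the probability that such a set has $m$ elements, and thus gives a sparsity result in the spirit of [6, 7] for arbitrary $Q$.

## 5. Expected running time

To treat other distributions, we dominate them by tame ones. For a density $p$, put

$$p^{(s)}(t)=\sup_{h\ge0}\exp(-h/s)\,p(t-h),\qquad M(p,s)=\int_{\mathbb R}p^{(s)}(t)\,dt .$$

**THEOREM 8.** *There is an absolute constant $C$ with the following property. Let $Q$ satisfy (2), and let $c_1,\dots,c_n$ be independent with densities $p_1,\dots,p_n$. Then, for every $s>0$, the hybrid algorithm solves (1) exactly with an expected number of arithmetic operations and comparisons of at most*

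$$Cn^2\exp(CD/s)\prod_{i=1}^nM(p_i,s).$$

*Moreover, (11) holds with its right-hand side multiplied by the same product.*

*Proof.* We may assume that the product is finite. The function $p_i^{(s)}$ satisfies (6) and dominates $p_i$. Hence the expectation of any nonnegative function of $c$ is at most $\prod_iM(p_i,s)$ times its expectation under the $s$-tame densities $p_i^{(s)}/M(p_i,s)$. Now apply Theorems 5 and 7. □

We call $\xi$ an *$\varepsilon$-perturbation* if its coordinates are independent, with density proportional to $n^{-t/\varepsilon}$ on $[0,\varepsilon]$. This density is bounded by $2n/\varepsilon$.

**COROLLARY 9.** *Let $Q$ satisfy (2), let $\bar c\in\mathbb R^n$ be arbitrary, and put $c=\bar c+\xi$ with independent $\xi_i$. Up to a constant factor, the expected number of operations is at most*

(a) *$n^2\exp(O(D/\sigma))$, if the $\xi_i$ are exponential, Laplace or logistic with scale $\sigma$;*

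(b) *$n^2\exp(O(D\sqrt{\log n}/\sigma))$, if they are Gaussian with variance $\sigma^2$;*

(c) *$n^2\exp(O(\sqrt{nD\varphi}))$, if they have unimodal densities bounded by $\varphi$;*

(d) *$n^{2+O(D/\varepsilon)}$, if $\xi$ is an $\varepsilon$-perturbation.*

*Proof.* (a) These densities are $\sigma$-tame, so $M(p,\sigma)=1$.

(b) We may assume mean zero. Put $a=\sqrt{2\log n}$ and $s=\sigma/a$. The function $\exp(t/s)p(t)$ increases up to $t=a\sigma$ and decreases afterwards. Hence $M(p,s)\le1+sp(a\sigma)\le1+1/n$.

(c) Write $p$ as the integral, over $0<\lambda<\varphi$, of the indicator functions of the intervals $\{p>\lambda\}$. The operation $g\mapsto g^{(s)}$ increases the integral of such an indicator by at most $s$. Thus $M(p,s)\le1+s\varphi$. Take $s=\sqrt{D/(n\varphi)}$.

(d) For $s=\varepsilon/\log n$ we have $M(p,s)=(1-1/n)^{-1}$, so the product in Theorem 8 is at most 4. □

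These bounds count operations with real numbers. Part (d) carries over to the Turing model.

**PROPOSITION 10.** *Let $Q,\bar c,D,\varepsilon$ be rational, of total encoding length $L$. Truncate an $\varepsilon$-perturbation to $b$ binary places, where $b$ is a sufficiently large fixed polynomial in $L$. Then the perturbed problem is solved exactly in expected time $L^{O(1)}n^{O(D/\varepsilon)}$ on a Turing machine.*

*Proof.* The map $\operatorname{loc}$ can be evaluated in polynomial time [12], so the running time is $N\cdot L^{O(1)}$. Since $N\le2^n$ always holds, it suffices to show that truncation changes $N$ with probability at most $2^{-n}$.

For any concave $U$, let $x^U$ now denote the stationary point of $F$ on the affine hull of $\Delta_U$, and $v(U)$ its value. By Lemma 1, $N$ is determined by the signs of

$$x_i^U\quad\text{and}\quad v(V)-v(U)-7Dx^U_i\qquad(U,V\text{ concave},\ i\in U).$$

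These are at most $2n4^n$ polynomials in $c$, of degree at most two and with rational coefficients of polynomial length.

Let $g$ be a nonconstant one, and let $0<\eta<1$. Then $\mathbb P(|g|\le\eta)\le2^{\operatorname{poly}(L)}\sqrt\eta$. If $g$ is affine or contains a square $c_i^2$, this follows by conditioning on all variables but one. Otherwise $g$ contains a product $c_ic_j$. In that case, first exclude the event that the coefficient of $c_i$, an affine function of the other variables, has modulus at most $\sqrt\eta$, and then vary $c_i$.

Truncation changes $g$ by at most $2^{\operatorname{poly}(L)-b}$. A union bound completes the proof. □

For the lower bound we use the randomized Gap Exponential Time Hypothesis (Gap-ETH). It asserts that, for some constants $\alpha,\alpha'>0$, no bounded-error algorithm distinguishes in time $O(2^{\alpha\nu})$ between satisfiable 3-CNF formulas with $\nu$ variables and $O(\nu)$ clauses, and those in which every assignment violates a fraction $\alpha'$ of the clauses.

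Chalermsook et al. [4] deduced the following. There are constants $\delta,r_0>0$ such that, for all integers $q\ge r\ge r_0$, no such algorithm distinguishes in time $O(n^{\delta r})$ between $n$-vertex graphs with clique number at least $q$ and those with clique number less than $r$.

**PROPOSITION 11.** *Assume randomized Gap-ETH. There is a $\gamma>0$ such that, for every sufficiently small rational $\varepsilon>0$, no randomized algorithm computes the optimal value of the perturbed problems in Proposition 10, for all data with $D=1$, in expected time $O(L^{\gamma/\varepsilon})$.*

*Proof.* Let $Q$ be half the adjacency matrix of a graph with clique number $\omega$, and let $\bar c=0$. Then (2) holds with $D=1$, and $L=O(n^2)$. The unperturbed optimal value is $\frac12(1-1/\omega)$ by [13].

Put $r=\lfloor1/(8\varepsilon)\rfloor$. The values for $\omega\ge2r$ and for $\omega<r$ differ by at least $1/(4r)\ge2\varepsilon$, whereas the perturbation raises the value by an amount in $[0,\varepsilon]$. The truncated perturbation can be sampled, with total variation error at most $0.01$, in polynomial time of degree independent of $\varepsilon$.

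Run the hypothetical algorithm on such a sample, and stop it after ten times its expected time bound. This distinguishes the two cases with probability at least $0.89$. For $\gamma=\delta/40$ and small $\varepsilon$, the total time is $O(n^{\delta r})$, contradicting [4]. □

## 6. Copositive programs with few variables

Let $Q_0,A_1,\dots,A_k$ be symmetric matrices, and put $Q(y)=Q_0-\sum_{j=1}^ky_jA_j$. We consider the dual copositive program of [2], with bounds on $y$:

$$y_0+b^\top y\to\min!\quad\text{subject to } y\in[-1,1]^k,\quad S(y_0,y)=y_0E-Q(y)-\tfrac12(ec^\top+ce^\top)\text{ copositive}.\tag{14}$$

For given $y$, testing feasibility is a standard QP. However, the points $y$ examined by an optimization method depend on $c$, so Corollary 9 does not apply to them. The next theorem treats all $y$ simultaneously.

**THEOREM 12.** *Suppose that all entries of $Q(y)$ have modulus at most one for $y\in[-1,1]^k$. Let $c=\bar c+\xi$, where $\bar c$ is arbitrary and $\xi$ is an $\varepsilon$-perturbation with $0<\varepsilon\le1$. Then one can compute a family $\mathcal F$ of index sets such that, for all $y_0\in\mathbb R$ and $y\in[-1,1]^k$,*

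$$S(y_0,y)\text{ is copositive}\iff\text{its principal submatrices indexed by }T\in\mathcal F\text{ are copositive}.$$

*The expected number of arithmetic operations and the expectation of $\sum_{T\in\mathcal F}2^{|T|}$ are both at most $(n/\varepsilon)^{O(k)}n^{O(1/\varepsilon)}$.*

*Proof.* Put $\varphi=2n/\varepsilon$. Let $\tau=2^{-l}$ be largest such that $\rho=30\sqrt\tau$ satisfies $8n^2\varphi\rho\le\frac14$. Choose a grid of $(n/\varepsilon)^{O(k)}$ points in $[-1,1]^k$ such that every point of the cube is within $\tau/(2n)$ of a grid point in the maximum norm.

For each grid point $y'$, run the hybrid algorithm with $D=6$ on

$$F'(x)=x^\top Q'x+c^\top x,\qquad Q'=Q(y')-\tfrac\tau2I .$$

The matrix $Q'$ satisfies (2) and does not depend on $c$. For an expanded set $U$, the partial derivatives $\partial_jF'(x^U)$ with $j\in U$ have a common value $\lambda_U$. Put

$$Z(U)=\{i\notin U:\ |\partial_iF'(x^U)-\lambda_U|\le\rho\}.$$

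Let $\mathcal F$ consist of the sets $U\cup Z(U)$ from all runs.

*Correctness.* Fix $y$, and let $F$ be the objective with matrix $Q(y)$. By Lemma 1, it has a global maximizer $x$ with stable support $P$. It suffices to show that $P$ is contained in a member of $\mathcal F$.

Take a nearest grid point $y'$. The matrix $Q(y)-Q(y')$ has entries of modulus at most $\tau/(2n)$. Hence $Q(y)-Q'$ is positive semidefinite, with entries of modulus at most $\tau$. It follows that $P$ is concave for $Q'$, and that $x$ is optimal for $F'$ up to $2\tau$.

From now on, all notions of Section 2 refer to $F'$. The set $R=\operatorname{loc}(P)$ has $\operatorname{gap}(R)\le2\tau\le D\tau/2$. At termination, Lemma 4 provides a recorded set $U\subseteq R$ with $w(U)\ge\tau$ and $v(R)-v(U)\le9\tau$. Since $\operatorname{gap}(U)\le11\tau\le4Dw(U)$, this set was expanded.

Optimality of $x^R$ on $\Delta_P$ gives $\|z-x^R\|^2\le v(R)-F'(z)$ for $z\in\Delta_P$. Therefore

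$$\|x-x^U\|\le\sqrt{2\tau}+3\sqrt\tau\le5\sqrt\tau .$$

Let $i\in P$ and $j\in U$. We have $\partial_iF(x)=\partial_jF(x)$, and so $|\partial_iF'(x)-\partial_jF'(x)|\le4\tau$. By the Cauchy–Schwarz inequality,

$$|\partial_iF'(x^U)-\lambda_U|\le4\tau+2\|x-x^U\|\,\|e_i-e_j\|\le4\tau+10\sqrt{6\tau}\le\rho .$$

Thus $P\subseteq U\cup Z(U)$.

*Size.* Consider one run. The expanded sets with $|Z(U)|\le|U|$ contribute at most $\sum_m4^mN_m$ to $\sum_T2^{|T|}$. By Theorem 8, with $s=\varepsilon/\log n$, this has expectation $n^{O(1/\varepsilon)}$.

For a fixed concave $U$, stability, $x^U$ and $\lambda_U$ depend only on $c_U$. Moreover, $\partial_iF'(x^U)=c_i+2(Q'x^U)_i$. Hence the probability that $U$ is stable and $Z(U)$ equals a given set of size $t$ is at most $(2\varphi\rho)^t$. There are at most $n^{2t}$ pairs $(U,Z)$ with $|U|<|Z|=t$. So the remaining sets contribute, in expectation, at most

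$$\sum_{t\ge1}4^tn^{2t}(2\varphi\rho)^t\le1 .$$

Summing over the grid proves the size bound. The operation count follows from Corollary 9(d). □

By Lemma 1, copositivity of a matrix of order $t$ can be decided with $2^tt^{O(1)}$ operations, and a violating vector is found if there is one. Thus, for fixed $k$ and $\varepsilon$, Theorem 12 gives an exact separation routine for (14) whose largest cost over all query points has polynomial expectation.

## 7. Conclusions

Local maximization combined with escape steps can solve every standard QP globally, provided that escapes are made from all supports within a tolerance proportional to their smallest coordinate. If the linear term carries independent noise with exponential tails, the expected number of such supports is bounded independently of the dimension. For bounded data, a suitable perturbation of any fixed size therefore leads to exact solution in expected polynomial time, with an exponent of optimal order under randomized Gap-ETH.

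The constants in Theorem 7 are large, and we make no claim about practical performance. It remains open whether comparable bounds hold when the entries of $Q$ are perturbed instead of $c$, and whether the dependence on $k$ in Theorem 12 can be made polynomial.

## References

1. Beier, R. and Vöcking, B. (2006), Typical properties of winners and losers in discrete optimization. *SIAM J. Comput.* 35: 855–881.
2. Bomze, I.M., Dür, M., de Klerk, E., Roos, C., Quist, A.J. and Terlaky, T. (2000), On copositive programming and standard quadratic optimization problems. *J. Global Optimiz.* 18: 301–320.
3. Bomze, I.M. and de Klerk, E. (2002), Solving standard quadratic optimization problems via linear, semidefinite and copositive programming. *J. Global Optimiz.* 24: 163–185.
4. Chalermsook, P., Cygan, M., Kortsarz, G., Laekhanukit, B., Manurangsi, P., Nanongkai, D. and Trevisan, L. (2020), From gap-exponential time hypothesis to fixed parameter tractable inapproximability: clique, dominating set, and more. *SIAM J. Comput.* 49: 772–810.
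5. Chen, X. (2026), Exactness of the DNN relaxation for random standard quadratic programs. arXiv:2605.11456.
6. Chen, X., Peng, J. and Zhang, S. (2013), Sparse solutions to random standard quadratic optimization problems. *Math. Prog.* 141: 273–293.
7. Chen, X. and Pittel, B. (2018), On sparsity of the solution to a random quadratic optimization problem. arXiv:1802.09446.
8. Chen, Y. and Xia, Y. (2026), Standard quadratic programming is NP-hard with one negative direction. arXiv:2612.16731.
9. Clarkson, K.L. (2010), Coresets, sparse greedy approximation, and the Frank–Wolfe algorithm. *ACM Trans. Algorithms* 6: Article 63.
10. Kelner, J.A. and Nikolova, E. (2007), On the hardness and smoothed complexity of quasi-concave minimization. *Proc. 48th IEEE Symp. Foundations of Computer Science*, pp. 472–482.
11. Kingman, J.F.C. (1989), Maxima of random quadratic forms on a simplex. In: *Probability, Statistics and Mathematics: Papers in Honor of Samuel Karlin*, Academic Press, pp. 123–140.
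12. Kozlov, M.K., Tarasov, S.P. and Khachiyan, L.G. (1980), The polynomial solvability of convex quadratic programming. *USSR Comput. Math. Math. Phys.* 20(5): 223–228.
13. Motzkin, T.S. and Straus, E.G. (1965), Maxima for graphs and a new proof of a theorem of Turán. *Canad. J. Math.* 17: 533–540.
14. Scozzari, A. and Tardella, F. (2008), A clique algorithm for standard quadratic programming. *Discrete Appl. Math.* 156: 2439–2448.
15. Spielman, D.A. and Teng, S.-H. (2004), Smoothed analysis of algorithms: why the simplex algorithm usually takes polynomial time. *J. ACM* 51: 385–463.
16. Wolfe, P. (1976), Finding the nearest point in a polytope. *Math. Prog.* 11: 128–149.
17. Zhang, T. (2011), Adaptive forward-backward greedy algorithm for learning sparse representations. *IEEE Trans. Inform. Theory* 57: 4689–4708.
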